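\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\mathbf{n}}

\begin{document}
\title[Removing a control from a laminated beam]{The cost in derivatives of removing a Venttsel-type control from a laminated beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bautista, Capistrano--Filho and L\'imaco studied the null controllability of an undamped laminated beam with three Venttsel-type boundary controls in $L^2$, for data in the domain $D(\cA)$ of the generator. They conjectured that one control can be removed. We show that this is impossible in $D(\cA)$, for every beam and every time, and we compute the regularity that is needed instead. Up to finitely many modes, removing the slip control costs exactly one derivative for every beam. When the two wave speeds differ, removing the transverse force costs exactly three derivatives, whatever the arithmetic nature of their ratio, except at one explicit critical length, which exists when shear waves are the slower ones. At that length the loss depends on a shifted Diophantine approximation problem, and every real number in $[3,5)$ is the loss of some beam. For given material constants, the exceptional modes are absent outside a countable set of lengths.
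\end{abstract}

\maketitle

\section{Introduction}

\subsection{Model under consideration}
We study the laminated beam of Hansen and Spies \cite{HS} without structural damping. It is clamped at $x=0$ and driven at $x=L$ through dynamic boundary conditions of Venttsel type:
\begin{equation}\label{beam}
\begin{cases}
\rho_1w_{tt}-k(w_x+\xi+s)_x=0, & x\in(0,L),\\
\rho_2\xi_{tt}-b\xi_{xx}+k(w_x+\xi+s)=0, & x\in(0,L),\\
\rho_2s_{tt}-bs_{xx}+3k(w_x+\xi+s)+\gamma s=0, & x\in(0,L),\\
w=\xi=s=0, & x=0,\\
w_{tt}+w_x+\xi+s=u_1,\quad \xi_{tt}+\xi_x=u_2,\quad s_{tt}+s_x=u_3, & x=L.
\end{cases}
\end{equation}
The unknown $w$ is the deflection, $\xi$ is an effective rotation angle, and $s$ measures the slip between the two layers. By a \emph{beam} we mean a choice of the six positive numbers $\rho_1,\rho_2,k,b,\gamma,L$. The free motion has a skew-adjoint generator $\cA$ on the energy space $\cH$. We write $\cH_r=D(|\cA|^r)$ for $r\ge0$, so that raising $r$ by one asks for one more derivative of the data.

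System \eqref{beam} was considered by Bautista, Capistrano--Filho and L\'imaco \cite{BCL}, with three controls in $L^2(0,T)$ and data in $\cH_1=D(\cA)$. In \cite[Section 4]{BCL} they conjecture that one of the controls can be eliminated. We treat the quantitative form of their question.

\medskip
\noindent\textbf{Regularity problem:} \textit{If $u=(u_1,u_2,u_3)$ must take its values in a subspace of $\R^3$, for which $r$ can the states of $\cH_r$ still be driven to rest?}

\subsection{Background}
Boundary stabilization of laminated beams was studied by Wang, Xu and Yung \cite{WXY}. Controllability with dynamic boundary conditions is considered in \cite{ZH} for the Timoshenko beam with two controls, and in \cite{BCCSL} for the Rao--Nakra beam with three. The fact that a point mass shifts the controllable space by one derivative is known from the work of Hansen and Zuazua \cite{HZ}.

Theorem 1.1 of \cite{BCL} is stated for every $T>0$, with controls bounded by the $\cH$-norm of the data. These two features cannot be kept. The first is excluded by the finite speed of propagation. The second would make all of $\cH$ controllable by density, contrary to Theorem \ref{thm1} below. We therefore do not use that theorem, and we prove the three-control statement that we need.

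For other coupled wave systems, it is known that exact controllability in the natural space is lost when controls are removed; see Li and Rao \cite{LR} and the recent work of Ammari and Sini \cite{AS} on composite beams. Smoother data may remain controllable, as shown by Alabau-Boussouira \cite{Al}. For $N$ strings with the same speed and a constant coupling of order zero, Avdonin and de Teresa \cite{AT} lose at most $N-1$ derivatives with one control, under a Kalman condition and spectral conditions, and they identify the exact space when $N=2$.

With different travel times, the known results depend on arithmetic. This is so for networks of strings \cite{DZ}. It is also so in the closest work on beams, by Akil, Chitour, Ghader and Wehbe \cite{ACGW}, who treat a Timoshenko beam with one control and Dirichlet--Neumann conditions. We know of no earlier work that determines the loss for \eqref{beam}, or that exhibits a single length at which arithmetic begins to matter.

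\subsection{Main results and outline of the paper}
Put
\[
a=\frac{\rho_1}{k},\qquad c=\frac{\rho_2}{b},\qquad \omega=\sqrt{\frac kb},\qquad g=\frac\gamma b,\qquad T_*=2L(\sqrt a+2\sqrt c).
\]
The wave speeds are $a^{-1/2}$ for shear and $c^{-1/2}$ for bending and slip. When $a\ne c$, we also put
\[
\theta=\sqrt{\frac ca},\qquad p=\frac{a\omega^2}{a-c},\qquad \Delta=\sqrt{g^2+4pg+16p^2}>0 .
\]
If $a>c$, the \emph{critical length} is
\begin{equation}\label{Lstar}
L_*=\frac{4\sqrt{a(a-c)}}{\Delta}.
\end{equation}

\begin{definition}
Let $E$ be a nonzero subspace of $\R^3$. The space $\cH_r$ is \emph{essentially $E$-controllable in time $T$} if the states of $\cH_r$ that some $u\in L^2(0,T;E)$ drives to zero at time $T$ form a subspace of finite codimension in $\cH_r$. The \emph{threshold} $r(E)\in[0,\infty]$ is the infimum of the $r$ for which this holds for some $T$.
\end{definition}

A \emph{hidden mode} for $E$ is an eigenvector of $\cA$, taken up to a scalar, such that
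\[
3ku_1w(L)+3bu_2\xi(L)+bu_3s(L)=0\quad\text{for all }u\in E.
\]
No control with values in $E$ acts on such a mode. We say that $E$ has \emph{property $(P_r)$} if it has finitely many hidden modes and, for each $T>T_*$, every $U_0\in\cH_r$ that is $\cH$-orthogonal to them is driven to zero by some $u\in L^2(0,T;E)$ with $\|u\|_{L^2}\le C_T\|U_0\|_{\cH_r}$. Finally, $E_i=\{u\in\R^3:u_i=0\}$.

Our first result is a lower bound with no condition on the beam.

\begin{theorem}\label{thm1}
For every beam and every nonzero subspace $E\subset\R^3$,
\[
r(E)\ge4-\dim E .
\]
In particular, two controls never suffice for $D(\cA)$. For every beam, the bound is attained in dimensions three and two: $\R^3$ has property $(P_1)$, almost every plane in a neighbourhood of $E_3$ has property $(P_2)$, and these subspaces have no hidden modes.
\end{theorem}

The second result gives the price of switching off one of the original controls.

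\begin{theorem}\label{thm2}
The following statements hold.
\begin{itemize}
\item[(i)] $r(E_3)=2$ for every beam. Also $r(E_2)=2$ if $a\neq c$ or $\cos\omega L\ne\frac{3\gamma-16k}{3\gamma+16k}$.
\item[(ii)] If $a<c$, or if $a>c$ and $L\ne L_*$, then $r(E_1)=4$.
\item[(iii)] If $a=c$, then $r(E_1)=4$ when $\omega L\in2\pi\mathbb N$, and $r(E_1)=2$ otherwise.
\end{itemize}
In each of these cases $E_i$ has property $(P_r)$ with $r=r(E_i)$. Moreover, for any fixed $\rho_1,\rho_2,k,b,\gamma$, the lengths for which some $E_i$ has a hidden mode form an at most countable set.
\end{theorem}

Statement (ii) holds equally for rational, badly approximable and Liouville values of $\theta$. This changes at the critical length. For $a\neq c$, define
\begin{equation}\label{alpha}
\alpha=\frac{L}{\pi^2\theta}\Big[a-c+L\Big((1+2\theta^2)p+\frac g4\Big)\Big],\qquad
\delta_n=\min_{m\equiv n\ (\mathrm{mod}\ 2)}\big|n(n\theta-m)-\alpha\big| .
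\end{equation}

\begin{theorem}\label{thm3}
Let $a>c$ and $L=L_*$. Then $r(E_1)\ge4$. For $4\le r<6$, the space $\cH_r$ is essentially $E_1$-controllable in some time if and only if
\begin{equation}\label{dio}
\liminf_{n\to\infty}n^{r-4}\delta_n>0,
\end{equation}
and in that case $E_1$ has property $(P_r)$.

For any $k,b,\gamma>0$ and any $r_0\in[4,6)$, there are $\rho_1,\rho_2$ with $a>c$ such that the beam of critical length has $r(E_1)=r_0$. There are also $\rho_1,\rho_2$ for which it has $r(E_1)\ge6$.
\end{theorem}

The difficulty is that frequencies from three branches form clusters. Inside a cluster, the boundary traces of different modes can cancel, so it is not enough to estimate the modes one at a time. We show instead that the threshold of a plane is given by the decay rate of one entire vector function (Theorem \ref{criterion}). We then compute this function by taking the shear strain as an unknown.

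Section \ref{sec2} contains the functional setting and the spectral estimates. Section \ref{sec3} contains the observability inequalities and the proofs of the three theorems. Section \ref{sec4} lists the cases that we have not settled.

\section{Well-posedness and spectral theory}\label{sec2}

All spaces are complexified; real data then have real controls, by taking real parts. The dot denotes the bilinear product on $\CC^3$, whose standard basis is $e_1,e_2,e_3$, and $\Pi_E$ is the orthogonal projection onto $E$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the beam and on $E$, $r$, $T$, but not on the frequency.

\subsection{The homogeneous system}
Let $y=(\sqrt{3k}\,w,\sqrt{3b}\,\xi,\sqrt b\,s)$ and rescale $u$ in the same way. This change of $u$ preserves the dimension of $E$, the planes $E_i$ and the null sets of planes, so we keep the letters $u$ and $E$. With
\[
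D=\operatorname{diag}(a,c,c),\qquad \bn=\tfrac12(0,1,\sqrt3)^\top,\qquad P=2\omega e_1\bn^\top,\qquad Ny=y_x+Py,
\]
system \eqref{beam} becomes
\begin{equation}\label{sys}
Dy_{tt}=(Ny)_x-P^\top Ny-gy_3e_3,\qquad y(0)=0,\qquad y_{tt}(L)+Ny(L)=u .
\end{equation}
Let $H=L^2(0,L)^3\times\CC^3$. We identify $y\in H^1(0,L)^3$ with $(y,y(L))\in H$ and set
\[
\|y\|_H^2=\int_0^LDy\cdot\bar y\,dx+|y(L)|^2,\qquad Q(y)=\int_0^L\big(|Ny|^2+g|y_3|^2\big)dx .
\]
On $\{y\in H^1(0,L)^3:y(0)=0\}$ the form $Q$ is closed and positive definite. It defines a positive self-adjoint operator $A$ in $H$ with compact resolvent. The space and the generator of \cite{BCL} are $\cH=D(A^{1/2})\times H$ and $\cA(y,v)=(v,-Ay)$.

For $\zeta\in\CC$ and $\kappa\in\CC^3$, let $\varphi=\varphi_{\zeta,\kappa}$ solve the Cauchy problem
\begin{equation}\label{ode}
-(N\varphi)'+P^\top N\varphi+g\varphi_3e_3=\zeta^2D\varphi,\qquad \varphi(L)=\kappa,\qquad N\varphi(L)=\zeta^2\kappa .
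\end{equation}
Our main object is the entire $3\times3$ matrix function $M$ given by
\[
M(\zeta)\kappa=\varphi_{\zeta,\kappa}(0).
\]
It is real on the real axis. The eigenfunctions of $A$ with eigenvalue $\lambda^2$ are the $\varphi_{\lambda,\kappa}$ with $0\neq\kappa\in\ker M(\lambda)$.

\begin{lemma}\label{lemM}
For all large $\lambda>0$ and all $\kappa\in\CC^3$:
\begin{itemize}
\item[(i)] $\|\varphi_{\zeta,\kappa}\|_H\asymp\lambda|\kappa|$ if $|\zeta-\lambda|\le1$;
\item[(ii)] $|M^{(l)}(\lambda)|\le C_l\lambda$ for each $l\ge0$;
\item[(iii)] $|M(\lambda+i)\kappa|\gtrsim\lambda|\kappa|$;
\item[(iv)] $|M(\lambda)\kappa|+|M'(\lambda)\kappa|\gtrsim\lambda|\kappa|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $|\kappa|=1$, $|\zeta-\lambda|\le 1$ and $\varphi=\varphi_{\zeta,\kappa}$. By \eqref{ode}, $\varphi''+\lambda^2D\varphi=O(\lambda|\varphi|+|\varphi'|)$. Gronwall's lemma and the data at $L$ give
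\[
\lambda^2D\varphi\cdot\bar\varphi+|\varphi'|^2\asymp\lambda^4\quad\text{on }[0,L].
\]
Hence $\varphi=O(\lambda)$, $\varphi'=O(\lambda^2)$ and $\varphi''=O(\lambda^3)$. In $L^2$ we have $\|\varphi'\|^2\lesssim\|\varphi\|(\|\varphi\|+\|\varphi''\|)$, so $\lambda^4\lesssim\lambda^3\|\varphi\|$. This proves (i). Cauchy's estimates give (ii), and also $N\partial_\zeta\varphi(0)=O(\lambda^2)$ at $\zeta=\lambda$.

If $\tilde\varphi=\varphi_{\tilde\zeta,\kappa}$, integration by parts yields
\[
\big(\zeta^2-\overline{\tilde\zeta^2}\big)\langle\varphi,\tilde\varphi\rangle_H=N\varphi(0)\cdot\overline{\tilde\varphi(0)}-\varphi(0)\cdot\overline{N\tilde\varphi(0)} .
\]
For $\zeta=\tilde\zeta=\lambda+i$ this gives $\lambda^3\lesssim\lambda^2|M(\lambda+i)\kappa|$, which is (iii). For (iv), take $\tilde\zeta=\lambda$ and differentiate at $\zeta=\lambda$. We obtain $\lambda^3\lesssim\lambda^2(|M(\lambda)\kappa|+|M'(\lambda)\kappa|)$.
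\end{proof}

Let $(\Phi_j)_{j\ge1}$ be a real orthonormal basis of $H$ with $A\Phi_j=\lambda_j^2\Phi_j$ and $0<\lambda_1\le\lambda_2\le\cdots$. Put $Y_j=\Phi_j(L)$, $\lambda_{-j}=-\lambda_j$ and $Y_{-j}=Y_j$.

\begin{lemma}\label{weyl}
We have $\lambda_j=2\pi j/T_*+O(1)$ and $|Y_j|\asymp|\lambda_j|^{-1}$.
\end{lemma}

\begin{proof}
We have $|Q(y)^{1/2}-\|y'\|_{L^2}|\lesssim\|y\|_H$. By the min-max principle, $\lambda_j$ is therefore within $O(1)$ of the $j$-th frequency of three uncoupled strings with end masses. The frequencies of the first string solve $\lambda\tan(\sqrt aL\lambda)=\sqrt a$, which has one root between any two consecutive nonnegative multiples of $\pi/(\sqrt aL)$. The other two strings have $c$ in place of $a$. Counting proves the first claim. The second follows from $\Phi_j=\varphi_{\lambda_j,Y_j}$ and Lemma \ref{lemM}(i).
\end{proof}

The lower bounds will come from the following approximate eigenfunctions.

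\begin{lemma}\label{quasi}
For large $\lambda$ there is a linear map $\CC^3\ni\kappa\mapsto(\beta_j)_{j\ge1}$ such that, with $d=|M(\lambda)\kappa|$,
\[
\sum_{j\ge1}(\lambda_j-\lambda)^2|\beta_j|^2\lesssim d^2,\qquad
\lambda^2|\kappa|^2\lesssim d^2+\sum_{j\ge1}|\beta_j|^2,\qquad
\Big|\kappa-\sum_{j\ge1}\beta_jY_j\Big|\lesssim\frac d\lambda .
\]
\end{lemma}

\begin{proof}
Let $\zeta=\lambda+i$ and $\tilde\kappa=M(\zeta)^{-1}M(\lambda)\kappa$. By Lemma \ref{lemM}, $|\tilde\kappa|\lesssim d/\lambda$ and $\|\varphi_{\zeta,\tilde\kappa}\|_H\lesssim d$. The function $\Psi=\varphi_{\lambda,\kappa}-\varphi_{\zeta,\tilde\kappa}$ vanishes at $0$, so it lies in $D(A)$, and
\[
(A-\lambda^2)\Psi=(\lambda^2-\zeta^2)\varphi_{\zeta,\tilde\kappa}
\]
has norm $O(\lambda d)$. Take $\beta_j=\langle\Psi,\Phi_j\rangle_H$. The three estimates follow, in order, from $|\lambda_j^2-\lambda^2|\ge\lambda|\lambda_j-\lambda|$, from Lemma \ref{lemM}(i), and from $\sum\beta_jY_j=\Psi(L)=\kappa-\tilde\kappa$.
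\end{proof}

\subsection{The nonhomogeneous system}
System \eqref{sys} reads $y_{tt}+Ay=(0,u)$. For data in $\cH$ and $u\in L^2(0,T)^3$, it has a unique mild solution in $C([0,T];\cH)$. The coordinates
\[
z_j=\langle y_t-i\lambda_jy,\Phi_{|j|}\rangle_H,\qquad j\in\mathbb Z\setminus\{0\},
\]
satisfy $z_j'=-i\lambda_jz_j+u\cdot Y_j$. They identify $\cH_r$ with the sequences for which $\|z\|_r^2=\sum|\lambda_j|^{2r}|z_j|^2$ is finite. Thus $u$ drives the state $z$ to zero exactly when
\[
z=-\mathcal Lu,\qquad(\mathcal Lu)_j=\int_0^Te^{i\lambda_jt}u(t)\cdot Y_j\,dt .
\]
When $E$ is a plane with unit normal $\kappa$, the hidden modes correspond to the positive zeros of $M(\lambda)\kappa$. We choose the basis $(\Phi_j)$ to contain the corresponding normalized functions $\varphi_{\lambda,\kappa}$, and we call $j$ \emph{hidden} if $\Pi_EY_j=0$. No index is hidden when $E=\R^3$.

The next lemma is a form of the duality of \cite{DR,Li}. It concerns the inequality
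\begin{equation}\label{obs}
\sum_j|\lambda_j|^{-2r}|\beta_j|^2\le C\int_0^T\Big|\sum_j\beta_je^{i\lambda_jt}\,\Pi_EY_j\Big|^2dt
\end{equation}
for finitely supported sequences $\beta$.

\begin{lemma}\label{duality}
\textup{(i)} If $\cH_r$ is essentially $E$-controllable in time $T$, there are $C$ and $\Lambda$ such that \eqref{obs} holds for all $\beta$ supported in $\{j:\lambda_j\ge\Lambda\}$.

\textup{(ii)} Let $\dim E\ge2$, and suppose that \eqref{obs} holds for all $\beta$ that vanish at the hidden indices. Then every $z\in\cH_r$ that vanishes at those indices is driven to zero by some $u\in L^2(0,T;E)$ with $\|u\|_{L^2}\lesssim\|z\|_r$.
\end{lemma}

\begin{proof}
Let $\mathcal O\beta$ be the sum inside the integral in \eqref{obs}. For $u$ with values in $E$, we have $\sum\beta_j(\mathcal Lu)_j=\int_0^Tu\cdot\mathcal O\beta\,dt$.

(i) There is a finite-dimensional space $\mathcal Z\subset\cH_r$ with $\cH_r\subset\mathcal L(L^2(0,T;E))+\mathcal Z$. By the closed graph theorem, each $z\in\cH_r$ can be written as $\mathcal Lu+\tilde z$, with $\tilde z\in\mathcal Z$ and $\|u\|_{L^2}+\|\tilde z\|_r\lesssim\|z\|_r$. The part of $\tilde z$ with $\lambda_j\ge\Lambda$ has norm $o(1)\|\tilde z\|_r$ as $\Lambda\to\infty$, uniformly on $\mathcal Z$. Pairing with $\beta$ and taking the supremum over $\|z\|_r\le1$ gives $\|\beta\|_{-r}\lesssim\|\mathcal O\beta\|_{L^2}+o(1)\|\beta\|_{-r}$. The last term is absorbed for large $\Lambda$.

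(ii) For these $\beta$, the functional $\mathcal O\beta\mapsto-\sum\beta_jz_j$ is well defined and has norm $O(\|z\|_r)$. The Riesz theorem provides $u$ with $(\mathcal Lu)_j=-z_j$ at all indices that are not hidden. At hidden indices both sides vanish.
\end{proof}

\section{Controllability properties}\label{sec3}

We first reduce controllability with two controls to a lower bound for $|M(\lambda)\kappa|$. We then estimate this quantity at high frequency, study its zeros, and prove the main theorems.

\subsection{Observability inequalities}
We use the following theorem of Baiocchi, Komornik and Loreti \cite{BKL}; see also \cite{AM} and \cite[Chapter 9]{KL}. Let $(\varpi_l)_{l\in\mathbb Z}$ be strictly increasing, with $\varpi_{l+n}-\varpi_l\ge n\delta$ for all $l$, for some integer $n\geq1$ and some $\delta>0$. Split it into maximal chains whose consecutive gaps are less than $\delta$. Each chain has at most $n$ terms. For a chain that starts at $\varpi_m$ and each $\varpi_l$ in it, let $f_l(t)$ be the divided difference of $\varpi\mapsto e^{i\varpi t}$ at $\varpi_m,\dots,\varpi_l$. If $T>2\pi/\delta$, then
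\[
\int_0^T\Big|\sum_l\beta_lf_l(t)\Big|^2dt\asymp\sum_l|\beta_l|^2 .
\]

\begin{lemma}\label{mult}
Let $T>T_*$, and let $W$ be a smooth $3\times 3$ matrix function on $\R$ that is bounded together with each of its derivatives. For finitely many vectors $X_j\in\CC^3$,
\[
\int_0^T\Big|\sum_je^{i\lambda_jt}W(\lambda_j)X_j\Big|^2dt\le C_W\int_0^T\Big|\sum_je^{i\lambda_jt}X_j\Big|^2dt .
\]
\end{lemma}

\begin{proof}
Working entry by entry, we may take $W$ and $X_j$ scalar. By Lemma \ref{weyl}, the distinct values $\varpi_l$ of $(\lambda_j)$ satisfy the hypothesis above for any $\delta<2\pi/T_*$, once $n$ is large. Choose such a $\delta$ with $T>2\pi/\delta$. By the Leibniz rule for divided differences, the map $e^{i\varpi_lt}\mapsto W(\varpi_l)e^{i\varpi_lt}$ sends $f_l$ to $\sum_{j=m}^lW[\varpi_j,\dots,\varpi_l]f_j$. It is therefore block diagonal, with blocks of size at most $n$ and entries bounded by $\|W\|_{C^{n-1}}$.
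\end{proof}

The inequality for three controls follows from a classical sidewise energy estimate.

\begin{proposition}\label{three}
If $T>T_*$, then \eqref{obs} holds for all $\beta$, with $E=\R^3$ and $r=1$.
\end{proposition}

\begin{proof}
The free solution $y=\sum\beta_j\lambda_j^{-2}e^{i\lambda_jt}\Phi_{|j|}$ has the constant energy $Q(y)+\|y_t\|_H^2=2\|\beta\|_{-1}^2$. Let $\tau=\max(\sqrt a,\sqrt c)$, so that $T>2\tau L$, and put
\[
\mathcal E=Dy_t\cdot\bar y_t+|y_x|^2+|y|^2,\qquad I(x)=\int_{\tau(L-x)}^{T-\tau(L-x)}\mathcal E(x,t)\,dt .
\]
By \eqref{sys}, $\mathcal E_x=2\partial_t\operatorname{Re}(Dy_t\cdot\bar y_x)+O(\mathcal E)$. Since $2|Dy_t\cdot\bar y_x|\le\tau\mathcal E$, we get $I'\ge-CI$, and so $I(x)\lesssim I(L)$. Integrating the energy over $(\tau L,T-\tau L)$ and using the boundary condition at $L$, we obtain
\[
\|\beta\|_{-1}^2\lesssim I(L)\lesssim\int_0^T\big(|y|^2+|y_t|^2+|y_{tt}|^2\big)(L,t)\,dt .
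\]
Apply Lemma \ref{mult} with multipliers equal to $\lambda^{-1}$ and $\lambda^{-2}$ for $|\lambda|\ge\lambda_1$. It bounds the integrals of the first two terms by that of the third, which is the integral in \eqref{obs}.
\end{proof}

The next result is a test of Hautus type. Its necessity part follows the wave packet idea of \cite{RTTT}. Its sufficiency part uses a B\'ezout identity, a tool familiar from delay systems \cite{CFMS}. The point is that the two parts give the same exponent.

\begin{theorem}\label{criterion}
Let $E$ be a plane with unit normal $\kappa\in\R^3$, and let $r\ge1$. The following are equivalent:
\begin{itemize}
\item[(a)] $\cH_r$ is essentially $E$-controllable in some time;
\item[(b)] $\liminf_{\lambda\to\infty}\lambda^{r-2}|M(\lambda)\kappa|>0$;
\item[(c)] $E$ has property $(P_r)$.
\end{itemize}
\end{theorem}

\begin{proof}
It is clear that (c) implies (a).

\smallskip
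\noindent\emph{(a) implies (b).} Suppose that $d=|M(\lambda)\kappa|=o(\lambda^{2-r})$ along a sequence $\lambda\to\infty$. Take $\beta$ from Lemma \ref{quasi} and let $\mathcal J=\{j\ge1:|\lambda_j-\lambda|\le1\}$. Since $d=o(\lambda)$, the first two estimates of that lemma give $\sum_{j\in\mathcal J}|\beta_j|^2\gtrsim\lambda^2$. Since $\Pi_E\kappa=0$, the third gives, for $0\le t\le T$,
\[
\Big|\sum_{j\in\mathcal J}\beta_je^{i(\lambda_j-\lambda)t}\Pi_EY_j\Big|\lesssim\frac d\lambda+\sum_{j\ge1}|\beta_j||Y_j|\min(1,|\lambda_j-\lambda|).
\]
By Lemma \ref{weyl}, $\sum_{j\ge1}|Y_j|^2\min(1,|\lambda_j-\lambda|^{-2})\lesssim\lambda^{-2}$; to see this, split the sum at $\lambda_j=\lambda/2$. The Cauchy--Schwarz inequality now bounds the right-hand side above by $Cd/\lambda$. Lemma \ref{duality}(i), applied to the restriction of $\beta$ to $\mathcal J$, yields $\lambda^{1-r}\lesssim d/\lambda$. This is a contradiction.

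\smallskip
\noindent\emph{(b) implies (c).} By (b), the entire function $M(\lambda)\kappa$ has finitely many positive zeros, so there are finitely many hidden modes. Put $f(\lambda)=M(\lambda)\kappa/\lambda\in\R^3$. For large $\lambda$ we have $|f|\gtrsim\lambda^{1-r}$. By Lemma \ref{lemM}, $f$ and each of its derivatives are bounded there, and $|f|+|f'|\ge2\delta$ for some $\delta>0$. We claim that for large $\lambda$ there is a smooth vector function $h$ with
\begin{equation}\label{bezout}
h\cdot f=1,\qquad|h^{(l)}(\lambda)|\le C_l\lambda^{r-1}\quad\text{for all }l\ge0 .
\end{equation}

By a partition of unity, it suffices to construct $h$ on an interval of fixed length around each large $\lambda_*$, with uniform constants. Fix $\varrho\in(0,1)$ with $\varrho\sup|f''|\le\delta/2$. If $|f(\lambda_*)|\ge\varrho\delta/2$, take $h=f/|f|^2$. Otherwise $|f'(\lambda_*)|\ge\delta$. With $v=f'(\lambda_*)/|f'(\lambda_*)|$, we then have $v\cdot f'\ge\delta/2$ on $[\lambda_*-\varrho,\lambda_*+\varrho]$. Hence $v\cdot f$ vanishes at some point $\lambda_0$ of this interval. Write
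\[
f(\lambda)=f_0+(\lambda-\lambda_0)f_1(\lambda),\qquad f_0=f(\lambda_0),\qquad f_1(\lambda)=\int_0^1f'(\lambda_0+t(\lambda-\lambda_0))\,dt .
\]
Then $v\cdot f_0=0$ and $v\cdot f_1\ge\delta/2$. The function
\[
h=\frac1{|f_0|^2}\Big(f_0-\frac{f_0\cdot f_1}{v\cdot f_1}\,v\Big)
\]
satisfies $h\cdot f_0=1$ and $h\cdot f_1=0$, so $h\cdot f=1$. Both $h$ and each of its derivatives are $O(|f_0|^{-1})=O(\lambda^{r-1})$. This proves \eqref{bezout}.

Now $M(\lambda_j)Y_j=0$ and $Y_j=(\kappa\cdot Y_j)\kappa+\Pi_EY_j$. For large $j$, it follows that $\kappa\cdot Y_j=-\lambda_j^{-1}h(\lambda_j)\cdot M(\lambda_j)\Pi_EY_j$. Therefore
\begin{equation}\label{recover}
|\lambda_j|^{1-r}Y_j=W(\lambda_j)\Pi_EY_j,
\end{equation}
where $W(\lambda)=\lambda^{1-r}\big(I-\lambda^{-1}\kappa h(\lambda)^\top M(\lambda)\big)$ is bounded together with each of its derivatives. Within one eigenspace of $A$, the vectors $\Pi_EY_j$ with $j$ not hidden are linearly independent. Hence we can extend $W$ from a half-line to a smooth even function on $\R$, prescribing finitely many values, so that \eqref{recover} holds for every $j$ that is not hidden.

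If $\beta$ vanishes at the hidden indices, apply Proposition \ref{three} to $(|\lambda_j|^{1-r}\beta_j)$, and then use \eqref{recover} and Lemma \ref{mult}. This gives \eqref{obs}, and Lemma \ref{duality}(ii) gives (c).
\end{proof}

\subsection{Diagonalization}
Let $\lambda>0$, $\kappa\in\R^3$ and $\varphi=\varphi_{\lambda,\kappa}$. We replace the deflection by the shear strain, setting
\[
q=\Big(\frac{(N\varphi)_1}{\sqrt a\,\lambda},\varphi_2,\varphi_3\Big).
\]
By \eqref{ode}, $q_1'=-\sqrt a\lambda\varphi_1$ and $q''+Kq=0$, where
\[
K=\begin{pmatrix}a\lambda^2&-\sqrt a\,\omega\lambda&-\sqrt{3a}\,\omega\lambda\\-\sqrt a\,\omega\lambda&c\lambda^2&0\\-\sqrt{3a}\,\omega\lambda&0&c\lambda^2-g\end{pmatrix}.
\]
The data at $L$ and the value at $0$ become
\begin{equation}\label{qdata}
\begin{gathered}
q(L)=\Big(\frac{\lambda\kappa_1}{\sqrt a},\kappa_2,\kappa_3\Big),\qquad q'(L)=\operatorname{diag}(-a,\lambda^2,\lambda^2)\,q(L),\\
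M(\lambda)\kappa=\Big(-\frac{q_1'(0)}{\sqrt a\,\lambda},q_2(0),q_3(0)\Big).
\end{gathered}
\end{equation}

Since $g>0$, no eigenvector of $K$ has first component zero. Hence the eigenvalues $\mu_j^2=c\lambda^2+\eta_j$, $j=1,2,3$, are simple. An orthonormal basis of eigenvectors is
\begin{equation}\label{vj}
v_j=\eps_j\Big(1,-\frac{\sqrt a\,\omega\lambda}{\eta_j},-\frac{\sqrt{3a}\,\omega\lambda}{\eta_j+g}\Big),\qquad\eps_j>0,\qquad \eps_1^2+\eps_2^2+\eps_3^2=1,
\end{equation}
and the $\eta_j$ are the roots of
\begin{equation}\label{cubic}
\eta(\eta+g)\big(\eta-(a-c)\lambda^2\big)=a\omega^2\lambda^2(4\eta+g).
\end{equation}
The $\eta_j$ and $v_j$ are algebraic functions of $\lambda$, real analytic on $(0,\infty)$. We label them by their behaviour as $\lambda\to\infty$, where we take $\mu_j>0$.

If $a\ne c$, two roots of \eqref{cubic} tend to the roots of $\eta^2+(g+4p)\eta+pg$, which are simple and differ from $0$ and $-g$. The three roots sum to $(a-c)\lambda^2-g$. Thus
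\begin{equation}\label{asdiff}
\begin{gathered}
\eta_1=(a-c)\lambda^2+4p+O(\lambda^{-2}),\qquad\eta_{2,3}=\tfrac12(-g-4p\pm\Delta)+O(\lambda^{-2}),\\
v_1=e_1+O(\lambda^{-1}),\qquad\eps_2\asymp\eps_3\asymp\lambda^{-1},\qquad|v_j\cdot e_i|\asymp1\quad(i,j\in\{2,3\}).
\end{gathered}
\end{equation}
If $a=c$, one root tends to $-g/4$. The sum and the product of the roots then give
\begin{equation}\label{aseq}
\begin{gathered}
\eta_{1,2}=\pm2\sqrt a\,\omega\lambda-\tfrac38g+O(\lambda^{-1}),\qquad\eta_3=-\tfrac14g+O(\lambda^{-2}),\\
\eps_1^2\to\tfrac12,\qquad\eps_2^2\to\tfrac12,\qquad\eps_3\asymp\lambda^{-1}.
\end{gathered}
\end{equation}

Each function $v_j\cdot q$ solves a scalar equation with constant coefficients. For $\kappa\perp e_1$ we find
\begin{equation}\label{CS}
\begin{aligned}
v_j\cdot q(0)&=(v_j\cdot\kappa)C_j,&\qquad C_j&=\cos\mu_jL-\lambda^2\frac{\sin\mu_jL}{\mu_j},\\
v_j\cdot q'(0)&=(v_j\cdot\kappa)S_j,&\qquad S_j&=\mu_j\sin\mu_jL+\lambda^2\cos\mu_jL .
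\end{aligned}
\end{equation}
These expressions are entire in $\mu_j^2$, so they hold for all $\lambda>0$. For $\kappa=e_1$ and large $\lambda$, put
\begin{gather*}
R_j=\big(1+a^2\mu_j^{-2}\big)^{1/2},\qquad\psi_j=\mu_jL-\arctan(a/\mu_j),\\
F_j=R_j\cos\psi_j,\qquad\Sigma=\sum_{j=1}^3\eps_j^2\mu_jR_j\sin\psi_j .
\end{gather*}
Then $v_j\cdot q(0)=\lambda\eps_jF_j/\sqrt a$ and $q_1'(0)=\lambda\Sigma/\sqrt a$. Lagrange's identity for $|q(0)|^2-q_1(0)^2$ gives the exact formula
\begin{equation}\label{exact}
|M(\lambda)e_1|^2=\frac{\Sigma^2}{a^2}+\frac{\lambda^2}a\sum_{i<j}\eps_i^2\eps_j^2(F_i-F_j)^2 .
\end{equation}
The second term is $|\Pi_{E_1}M(\lambda)e_1|^2$.

\subsection{High-frequency estimates}
The first estimate accounts for the loss of one derivative.

\begin{proposition}\label{one}
For every beam:
\begin{itemize}
\item[(i)] $M(\lambda)$ is bounded along some sequence $\lambda\to\infty$;
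\item[(ii)] $\liminf_{\lambda\to\infty}|M(\lambda)\kappa|>0$ for all real $\kappa$ near $e_3$. The same holds for $\kappa=e_2$ under the condition in Theorem \textup{\ref{thm2}(i)}, and for $\kappa=e_1$ if $a=c$ and $\omega L\notin2\pi\mathbb N$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Different speeds.} By \eqref{asdiff}, $\eps_j(v_j\cdot\kappa)=O(\lambda^{-1})$ for $\kappa\perp e_1$ and all $j$. Also, the second term of \eqref{exact} is bounded. By Dirichlet's theorem, there are integers $n\to\infty$ and $m$ with $|n\theta-m|\le1/n$. At $\lambda=n\pi/(\sqrt aL)$, all three numbers $\sin\mu_jL$ are $O(\lambda^{-1})$. Hence $C_j=O(1)$, $S_j=O(\lambda^2)$ and $\Sigma=O(1)$. Now (i) follows from \eqref{qdata}, \eqref{CS} and \eqref{exact}.

For (ii), first let $\kappa\perp e_1$ be close to $e_2$ or $e_3$. We always have $C_j=O(\lambda)$, so $q_1(0)=\sum\eps_j(v_j\cdot\kappa)C_j=O(1)$. For $j=2,3$, it follows that
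\[
(v_j\cdot\kappa)C_j=v_j\cdot\Pi_{E_1}M(\lambda)\kappa+O(\lambda^{-1}).
\]
Write $C_j=-(1+\lambda^4\mu_j^{-2})^{1/2}\sin\chi_j$, where $\chi_j=\mu_jL-\arctan(\mu_j/\lambda^2)$. Since $\Delta>0$, we have $\chi_2-\chi_3\asymp\lambda^{-1}$, and therefore
\[
|C_2|+|C_3|\gtrsim\lambda|\sin(\chi_2-\chi_3)|\gtrsim1 .
\]
Thus $|\Pi_{E_1}M(\lambda)\kappa|\gtrsim1$ for large $\lambda$, uniformly in these $\kappa$. Because $\Pi_{E_1}M(\lambda)e_1$ is bounded, the estimate persists when a small multiple of $e_1$ is added to $\kappa$.

\smallskip
\emph{Equal speeds.} Let $J=\frac12(P-P^\top)$ and $Z(x)=e^{-xJ}\varphi_{\lambda,\kappa}(L-x)$. Then $Z(0)=\kappa$, $Z'(0)=-\lambda^2\kappa+O(1)$ and $Z''+a\lambda^2Z=VZ$, where
\[
V(x)=e^{-xJ}\big(3\omega^2\bn\bn^\top-\omega^2e_1e_1^\top+ge_3e_3^\top\big)e^{xJ}.
\]
The matrix in parentheses is $P^\top P+J^2+ge_3e_3^\top$. Since $Z=O(\lambda)$, Duhamel's formula gives $Z(x)=-a^{-1/2}\lambda\sin(\sqrt a\lambda x)\kappa+O(1)$. Insert this in the same formula and integrate the oscillating term by parts. With $\widehat V=\int_0^LV\,dx$, the result is
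\begin{equation}\label{gauge}
e^{-LJ}M(\lambda)=-\frac\lambda{\sqrt a}\sin(\sqrt aL\lambda)\,I+\cos(\sqrt aL\lambda)\Big(I+\frac{\widehat V}{2a}\Big)+O(\lambda^{-1}).
\end{equation}
This proves (i). If $M(\lambda)\kappa\to0$ along a sequence, with $\kappa\neq0$, then the sine in \eqref{gauge} tends to zero. Projecting onto $\kappa^\perp$ then shows that $\kappa$ is an eigenvector of $\widehat V$.

The rotation $e^{xJ}$ sends $e_1$ to $e_1\cos\omega x-\bn\sin\omega x$ and $\bn$ to $\bn\cos\omega x+e_1\sin\omega x$. It fixes the vectors orthogonal to both. Hence
\begin{align*}
V_{12}&=-\sin\omega x\,\big[2\omega^2\cos\omega x+\tfrac38g(\cos\omega x-1)\big],\\
V_{13}&=-\sqrt3\sin\omega x\,\big[2\omega^2\cos\omega x+\tfrac18g(1+3\cos\omega x)\big],\\
V_{23}&=\tfrac{\sqrt3}4\omega^2(4\cos^2\omega x-1)+\tfrac{\sqrt3}{16}g(\cos\omega x-1)(1+3\cos\omega x).
\end{align*}
With $\Gamma=(16\omega^2+3g)(1+\cos\omega L)\geq0$, integration gives
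\[
\widehat V_{12}=-\frac{1-\cos\omega L}{16\omega}(\Gamma-6g),\qquad\widehat V_{13}=-\sqrt3\,\frac{1-\cos\omega L}{16\omega}(\Gamma+2g).
\]
If $\cos\omega L\ne1$, then $\widehat V_{13}\ne0$, so $e_1$ and $e_3$ are not eigenvectors. Neither is $e_2$ if moreover $\Gamma\ne6g$, that is, if $\cos\omega L\ne\frac{3\gamma-16k}{3\gamma+16k}$. If $\cos\omega L=1$, then $\widehat V_{23}=\frac{\sqrt3}{32}L(8\omega^2+g)\ne0$, so $e_2$ and $e_3$ are not eigenvectors. For a nonzero vector, not being an eigenvector is an open condition, and (ii) follows.
\end{proof}

The remaining cases concern $d(\lambda)=|M(\lambda)e_1|$ and need a finer analysis.

\begin{proposition}\label{eqfour}
If $a=c$ and $\omega L\in2\pi\mathbb N$, then $0<\liminf_{\lambda\to\infty}\lambda^2d(\lambda)<\infty$.
\end{proposition}

\begin{proof}
By \eqref{aseq}, $\mu_{1,2}=\sqrt a\lambda\pm\omega+O(\lambda^{-1})$ and $\mu_3=\sqrt a\lambda+O(\lambda^{-1})$. Moreover,
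\[
\mu_1-\mu_2=\frac{\eta_1-\eta_2}{\mu_1+\mu_2}=2\omega+O(\lambda^{-2}).
\]
Modulo $2\pi$, we therefore have $\psi_2=\psi_1+O(\lambda^{-2})$ and $\psi_3=\psi_1+O(\lambda^{-1})$. Hence
\[
\Sigma=\Big(\sum_j\eps_j^2\mu_jR_j\Big)\sin\psi_1+O(\lambda^{-1}),
\]
where the sum is of order $\lambda$. In particular, $\Sigma$ has arbitrarily large zeros.

By \eqref{exact}, $d\asymp|\Sigma|+\lambda|F_1-F_2|+|F_1-F_3|$. If $|\Sigma|\le\lambda^{-1}$, then $\sin\psi_1=O(\lambda^{-2})$, so
\[
|F_1-F_2|=|R_1-R_2|+O(\lambda^{-4})\asymp\lambda^{-3},\qquad F_1-F_3=O(\lambda^{-2}).
\]
Thus $d\asymp|\Sigma|+\lambda^{-2}$ in this case, while $d\gtrsim\lambda^{-1}$ otherwise.
\end{proof}

\begin{proposition}\label{four}
Let $a\ne c$. Then $\liminf_{\lambda\to\infty}\lambda^2d(\lambda)<\infty$. This lower limit is positive if $L^2\Delta^2\ne16a(a-c)$. If $L^2\Delta^2=16a(a-c)$ and $4\le r<6$, then $\liminf_{\lambda\to\infty}\lambda^{r-2}d(\lambda)>0$ if and only if \eqref{dio} holds.
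\end{proposition}

\begin{proof}
By \eqref{asdiff} and \eqref{exact},
\begin{equation}\label{dsize}
\begin{gathered}
d\asymp|\Sigma|+|F_2-F_1|+|F_3-F_1|,\\
\Sigma=\eps_1^2\mu_1R_1\sin\psi_1+O\big(\lambda^{-1}(|\sin\psi_2|+|\sin\psi_3|)\big),
\end{gathered}
\end{equation}
with $\eps_1^2\mu_1R_1\asymp\lambda$. The phases have the expansions
\[
\psi_1=\sqrt aL\lambda+\frac{2pL-a}{\sqrt a\,\lambda}+O(\lambda^{-3}),\qquad
\psi_{2,3}=\sqrt cL\lambda+\frac{L(-g-4p\pm\Delta)-4a}{4\sqrt c\,\lambda}+O(\lambda^{-3}).
\]
By the definition \eqref{alpha} of $\alpha$, it follows that
\begin{equation}\label{phases}
\psi_{2,3}=\theta\psi_1+\frac1{\sqrt c\,\lambda}\Big(-\frac{\pi^2\theta\alpha}L\pm\frac{L\Delta}4\Big)+O(\lambda^{-3}).
\end{equation}
Call a sequence $\lambda\to\infty$ \emph{resonant} if there are integers $n,m$, depending on $\lambda$, such that
\begin{equation}\label{res}
n\equiv m\pmod2,\qquad n\theta-m=O(n^{-1}),\qquad\psi_1=n\pi+O(\lambda^{-3}).
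\end{equation}
Along such a sequence, $\sqrt c\,\lambda=\pi\theta n/L+O(n^{-1})$.

\smallskip
\noindent\emph{Step 1: every sequence along which $d=O(\lambda^{-2})$ is resonant.} By \eqref{dsize}, $\psi_1=n\pi+O(\lambda^{-2})$ for an integer $n$. Since $R_j=1+O(\lambda^{-2})$, the bound on $F_j-F_1$ gives $\cos\psi_j=(-1)^n+O(\lambda^{-2})$ for $j=2,3$. As $\psi_2-\psi_3\to0$, there is one integer $m\equiv n$ such that $\psi_2$ and $\psi_3$ are both $m\pi+O(\lambda^{-1})$. Now \eqref{phases} gives $n\theta-m=O(n^{-1})$. A second use of \eqref{dsize} gives $\sin\psi_1=O(\lambda^{-3})$.

\smallskip
\noindent\emph{Step 2: any pairs $(n,m)$ with $n\to\infty$ that satisfy the first two conditions in \eqref{res} come, for large $n$, from a resonant sequence with $\Sigma=0$.} Choose large numbers $\lambda_\pm$ with $\psi_1(\lambda_\pm)=n\pi\pm1/n$. Between them, $\lambda=n\pi/(\sqrt aL)+O(n^{-1})$, so $\sin\psi_2$ and $\sin\psi_3$ are $O(n^{-1})$. Hence $\Sigma=\eps_1^2\mu_1R_1\sin\psi_1+O(n^{-2})$ on this interval, and $\Sigma$ has opposite signs at its ends. At a zero of $\Sigma$ in the interval, $\psi_1=n\pi+O(n^{-3})$.

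\smallskip
\noindent\emph{Step 3: the size of $d$ along a resonant sequence.} Let $t_j=\psi_j-m\pi$ for $j=2,3$, and let
\[
X=\frac{\pi^2\theta}L\big(n(n\theta-m)-\alpha\big),
\]
which is bounded. By \eqref{phases}, $\sqrt c\,\lambda\,t_{2,3}=X\pm L\Delta/4+O(\lambda^{-2})$. On the other hand,
\[
(-1)^n(F_j-F_1)=R_j\cos t_j-R_1+O(\lambda^{-6})=\frac{a(a-c)}{2c\lambda^2}-\frac{t_j^2}2+O(\lambda^{-4}).
\]
With $B=a(a-c)-L^2\Delta^2/16$, we conclude that
\[
(-1)^n\,2c\lambda^2(F_{2,3}-F_1)=B-X^2\mp\tfrac12L\Delta X+O(\lambda^{-2}).
\]
Take the sum and the difference of these two identities. Since $X$ is bounded, $|B-X^2|+|X|\asymp|B|+|X|$, and \eqref{dsize} becomes
\begin{equation}\label{final}
\lambda^2d+\lambda^{-2}\asymp\lambda^2|\Sigma|+|B|+|X|+\lambda^{-2}.
\end{equation}
The constants here may depend on the sequence.

\smallskip
\noindent\emph{Step 4: conclusion.} Doubling the pairs given by Dirichlet's theorem, we obtain even integers $n\to\infty$ and $m$ with $|n\theta-m|\le4/n$. Step 2 and \eqref{final} then give $\liminf\lambda^2d<\infty$. If $B\ne0$, Step 1 and \eqref{final} exclude every sequence with $\lambda^2d\to0$.

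Now let $B=0$ and $4\le r<6$, so that $\lambda^{-2}=o(\lambda^{4-r})$. If $d=o(\lambda^{2-r})$ along a sequence, Step 1 and \eqref{final} give $\delta_n\lesssim|X|=o(n^{4-r})$. Conversely, suppose that $\delta_n=o(n^{4-r})$ along a sequence. The minimizing pairs satisfy $n\theta-m=O(n^{-1})$, so Step 2 and \eqref{final} give a sequence with $d=o(\lambda^{2-r})$.
\end{proof}

\subsection{Hidden modes}
Three frequencies can be arbitrarily close, as we shall see, but they never coincide.

\begin{proposition}\label{double}
For every beam and every $\lambda>0$, we have $\dim\ker M(\lambda)\le2$.
\end{proposition}

\begin{proof}
Choose $\kappa\ne0$ orthogonal to $e_1$ and $v_1$. Then $\eps_2(v_2\cdot\kappa)=-\eps_3(v_3\cdot\kappa)\ne0$. Suppose that $M(\lambda)\kappa=0$, so that $q(0)$ is a multiple of $e_1$ and $q_1'(0)=0$. By \eqref{CS}, $v_1\cdot q(0)=0$. Hence $q(0)=0$ and $C_2=C_3=0$. The relation $q_1'(0)=0$ gives $S_2=S_3$. But $S_j^2+\mu_j^2C_j^2=\lambda^4+\mu_j^2$, so $\mu_2^2=\mu_3^2$. This is impossible, since the eigenvalues of $K$ are simple.
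\end{proof}

\begin{proposition}\label{count}
Fix $\rho_1,\rho_2,k,b,\gamma$ and $\kappa\in\{e_1,e_2,e_3\}$. The pairs $(\lambda,L)\in(0,\infty)^2$ with $M(\lambda)\kappa=0$ are isolated, and so form an at most countable set.
\end{proposition}

\begin{proof}
The map $(\lambda,L)\mapsto M(\lambda)\kappa$ is real analytic. At a zero, its derivative in $L$ is $-\varphi_{\lambda,\kappa}'(0)$, which is nonzero by uniqueness for \eqref{ode}. By the implicit function theorem, a zero that is not isolated lies on an analytic arc of zeros $L=\ell(\lambda)$. Suppose that such an arc exists. We may shrink it so that no $\mu_j^2$ vanishes on it. Below, ``algebraic'' means algebraic as a function of $\lambda$ along the arc.

Let $f_j=v_j\cdot q$. The quantity $\mathcal E_j=(f_j')^2+\mu_j^2f_j^2$ does not depend on $x$, and it is algebraic by \eqref{qdata}. On the arc, $q(0)=\tau e_1$ for some $\tau=\tau(\lambda)$, and $\sum\eps_jf_j'(0)=0$. Hence the three numbers
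\[
\eps_j^2f_j'(0)^2=\eps_j^2\mathcal E_j-\eps_j^4\mu_j^2\tau^2
\]
form a zero of the quadratic form $\mathcal Q$ defined by
\[
\mathcal Q(x_1^2,x_2^2,x_3^2)=\prod_{\pm,\pm}(x_1\pm x_2\pm x_3).
\]
This is a polynomial equation for $\tau$ with algebraic coefficients. The coefficient of $\tau^4$ is $\mathcal Q(\eps_1^4\mu_1^2,\eps_2^4\mu_2^2,\eps_3^4\mu_3^2)$, which is analytic on $(0,\infty)$. It is not identically zero, because
\[
\eps_1^2\mu_1>\eps_2^2\mu_2+\eps_3^2\mu_3\quad\text{for large }\lambda .
\]
For $a\ne c$, this inequality is clear from \eqref{asdiff}. For $a=c$, the identity $\sum\eps_j^2\eta_j=K_{11}-c\lambda^2=0$ and \eqref{aseq} give $\eps_1>\eps_2$ for large $\lambda$, while $\mu_1-\mu_2\to2\omega$ and $\eps_3^2\mu_3\to0$.

Thus $\tau$, $f_j(0)$ and $f_j'(0)$ are algebraic. Next,
\[
(f_j'\pm i\mu_jf_j)(\ell)=e^{\pm i\mu_j\ell}(f_j'\pm i\mu_jf_j)(0),
\]
and $f_j(\ell)\ne0$ by \eqref{vj}. So $e^{i\mu_j\ell}$ is algebraic. Taking logarithmic derivatives shows that $\mu_j'\ell+\mu_j\ell'$ is algebraic as well. The ratio $\mu_2^2/\mu_3^2$ is not constant, since it tends to $1$ at infinity and $\mu_2^2\ne\mu_3^2$. We can therefore solve the relations with $j=2,3$ for $\ell$, and $\ell$ is algebraic. The exponential of a nonconstant algebraic function is never algebraic, so $\mu_2\ell$ and $\mu_3\ell$ are constant. Then $\mu_2/\mu_3$ is constant, a contradiction.
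\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
Along the sequence of Proposition \ref{one}(i), Lemma \ref{quasi} gives, for large $\lambda$ and all $\kappa\in\CC^3$,
\[
\sum_{j\ge1}(\lambda_j-\lambda)^2|\beta_j|^2\lesssim|\kappa|^2\lesssim\lambda^{-2}\sum_{j\ge1}|\beta_j|^2 .
\]
If $C_0$ is a large enough constant, at least three indices $j$ satisfy $|\lambda_j-\lambda|\le C_0/\lambda$. Otherwise some $\kappa\ne0$ would make $\beta_j$ vanish at all such indices, contradicting the display.

Let $m=\dim E$. Choose a new sequence $\beta$, of unit $\ell^2$ norm and supported on three of these indices, such that
\[
\sum_j\beta_j(\lambda_j-\lambda)^l\,\Pi_EY_j=0\quad\text{for }0\le l<3-m .
\]
This is possible because there are only $m(3-m)\le2$ scalar conditions. By Taylor's formula and Lemma \ref{weyl}, the sum inside the integral in \eqref{obs} is $O(\lambda^{m-4})$ on $[0,T]$. If $\cH_r$ is essentially $E$-controllable in time $T$, Lemma \ref{duality}(i) gives $\lambda^{-r}\lesssim\lambda^{m-4}$. Hence $r\ge4-m$.

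Property $(P_1)$ for $\R^3$ follows from Proposition \ref{three} and Lemma \ref{duality}(ii). Property $(P_2)$ for all planes near $E_3$ follows from Proposition \ref{one}(ii) and Theorem \ref{criterion}. A plane has a hidden mode only if its normal lies in $\bigcup_j\ker M(\lambda_j)$. By Proposition \ref{double}, this set has measure zero. \qed

\subsection{Proof of Theorem \ref{thm2}}
In the cases with threshold $2$, Proposition \ref{one}(ii) and Theorem \ref{criterion} give $(P_2)$, and Theorem \ref{thm1} gives the lower bound. In the cases with threshold $4$, Propositions \ref{eqfour} and \ref{four} give
\[
0<\liminf_{\lambda\to\infty}\lambda^2|M(\lambda)e_1|<\infty .
\]
Condition (b) of Theorem \ref{criterion} then holds exactly for $r\ge4$. The last assertion follows from Proposition \ref{count}. \qed

\subsection{Proof of Theorem \ref{thm3}}
The first paragraph follows from Proposition \ref{four} and Theorem \ref{criterion}. It remains to construct the examples.

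Fix $k,b,\gamma$ and $\theta\in(0,1)$, and choose $\rho_1,\rho_2$ so that $(a,c)=(t,\theta^2t)$. Then $p>0$ and $\Delta$ do not depend on $t$, and $L_*$ is proportional to $t$. At $L=L_*$, the number $\alpha$ is therefore a positive multiple of $t^2$. So every pair $(\theta,\alpha)\in(0,1)\times(0,\infty)$ is realized by a beam of critical length.

If $\theta$ is rational and $\alpha=1$, then $\delta_n\ge1$ for large $n$, so $r(E_1)=4$. Next take $\theta=1/\sqrt2$ and $\alpha=\sqrt2$. The equation $n^2-2m^2=4$ has infinitely many solutions in positive even integers, and they satisfy
\[
n(n\theta-m)=\frac{2n}{n\theta+m}=\sqrt2+O(n^{-2}).
\]
Hence \eqref{dio} fails for all $r<6$, and $r(E_1)\ge6$.

Finally, let $r_0=4+\nu$ with $0<\nu<2$. Put $\alpha=1$ and $\sigma=2/(2+\nu)$. We use the mass transference principle of Beresnevich and Velani \cite{BV}. It states that if $\varrho_l\to0$ and almost every real number lies in infinitely many of the intervals with centre $x_l$ and radius $\varrho_l$, then the numbers lying in infinitely many of the intervals with centre $x_l$ and radius $\varrho_l^{1/\sigma}$ have infinite $\sigma$-dimensional Hausdorff measure in every interval.

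Take the centres $m/n+1/n^2$ and the radii $6/n^2$, with $n>0$ and $m$ even and $|m|\le n^2$. The hypothesis holds by Dirichlet's theorem, as in Step 4 of Proposition \ref{four}. Hence the $\theta\in(0,1)$ with $\liminf n^\nu\delta_n<\infty$ form a set of infinite $\sigma$-dimensional measure. On the other hand, for $\nu'>\nu$, the condition $\delta_n\le n^{-\nu'}$ confines $\theta\in(0,1)$ to $O(n)$ intervals of radius $n^{-2-\nu'}$. Since $\sum_nn^{1-(2+\nu')\sigma}<\infty$, the $\theta$ that satisfy it for infinitely many $n$ have $\sigma$-dimensional measure zero.

Choose $\theta$ in the first set and outside these null sets for all rational $\nu'>\nu$. Then \eqref{dio} fails for $4\le r<r_0$ and holds for $r_0<r<6$. Therefore $r(E_1)=r_0$. \qed

\section{Final comments}\label{sec4}
Three controls are necessary in the space used in \cite{BCL}, and two suitably chosen ones suffice after exactly one more derivative. The transverse force is the most expensive control to remove when the speeds differ, although $w$ is coupled to the other unknowns through first-order terms. We have not settled the following points.
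\begin{itemize}
\item \textit{The remaining thresholds.} At $L=L_*$, if \eqref{dio} fails for all $r<6$, we prove only that $r(E_1)\ge6$. When $a=c$ and $\cos\omega L=\frac{3\gamma-16k}{3\gamma+16k}$, we prove only that $r(E_2)\ge2$. Theorem \ref{criterion} reduces both questions to finer estimates of $M(\lambda)$.
\item \textit{One control.} Every line $E$ has $r(E)\ge3$ by Theorem \ref{thm1}. If $a\ne c$, a line contained in $E_1$ has $r(E)\ge4$ by Theorems \ref{thm2} and \ref{thm3}. We do not claim that these bounds are sharp.
\item \textit{Control time.} Our lower bounds hold in every time. The time $T_*$ in the positive statements comes from Lemma \ref{mult}, and we have not tried to optimize it.
\end{itemize}

\end{document}
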